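# Federated Learning on Growing Datasets with Convex Losses: Lower Bounds and Optimal Sensing Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with integrated sensing, communication, and computation (FL-ISCC), the training set grows during training. Liang, Chen, and Jiang bound the effect of this growth on the average squared gradient norm by a term of order $\gamma^2$, where $\gamma$ is the fraction of the data that is new in each round. We determine how small this effect can be for smooth convex losses with bounded gradients. We show that: 1) Under steady sensing, the minimax error over all randomized first-order algorithms has order $\gamma^{8/7}$. We also find its dependence on the loss parameters and the number of local updates, up to universal constants. 2) If each device samples from a fixed distribution at a constant rate, and parallel queries are allowed, the minimax error over $T$ rounds has order $T^{-7/5}$. 3) FedSGD-ISCC has worst-case error of order $\gamma^{2/3}$, as does FedAVG-ISCC with identical devices and full batches. The quadratic bound therefore fails even for convex losses and a perfect channel.

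## I. Introduction

An edge device that senses its own data must train on an objective that changes in every round. Liang, Chen, and Jiang [1] model this in their FL-ISCC framework. In round $t$, the devices add $D_t$ samples to the $S_{t-1}$ already stored, and the model $w_t$ is judged by the gradient of the current empirical loss $F_t$.

Suppose that the devices are identical and that gradients and aggregation are exact. Theorems 1 and 2 of [1] then assert that

$$\frac1T\sum_{t<T}\|\nabla F_t(w_t)\|^2\le \frac{4\Delta}{\eta\tau T}+\frac{G^2}{T}\sum_{t=2}^T\Big(\frac{D_t}{S_{t-1}}\Big)^2. \tag{1}$$

Here $\Delta$ bounds the initial loss, $G$ bounds the gradients, $\eta$ is the learning rate, and $\tau$ counts local updates. The last term is the cost of sensing. We ask which exponent can stand in this term, for the algorithms of [1] and for any algorithm.

### A. Related work

Karbalayghareh, Love, and Brinton [2] give a nonconvex upper bound for the same criterion, controlling the change of objective by assuming bounded losses. Hazan, Singh, and Zhang [3] also assume bounded losses. For a sliding window of length $W$, they obtain the optimal average error $\Theta(W^{-2})$ using $O(W)$ gradient steps per round on average. Mavrothalassitis et al. [4] minimize every prefix of a finite sum under strong convexity.

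The closest algorithmic work is by Madden, Becker, and Dall'Anese [5]. They prove a lower bound for tracking strongly convex minimizers and match it by running Nesterov's method on a temporarily frozen objective. They also use regularization when strong convexity fails, a case studied further in [6]. We use both freezing and regularization. Unlike [5], we do not assume that minimizers exist or move slowly.

For a fixed $L$-smooth convex objective, the optimal squared gradient norm after $k$ queries has order $L\Delta/k^2$ [7], [8]. Restarting the method of [7] on frozen data every $k$ rounds gives error $O(L\Delta/k^2+G^2k^2\gamma^2)$, which is of order $\gamma$ at best. These tools place the optimal exponent between $1$ and $2$. We know of no earlier result that narrows this range.

Our upper bounds use the relative-error proximal step of [9] and the recursive regularization of [10]–[12]. Our lower bounds use chain functions [13], their division between devices [14], random rotations [8], [15], and a radial term that disables distant queries [16].

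### B. Motivation and contribution

Sensing only adds nonnegative losses to a sum. This monotonicity is absent from general time-varying optimization, and it determines the rates below.

- **Optimal sensing exponent:** We prove matching bounds with exponent $8/7$. The upper bound rests on the fact that regularized minimizers of an accumulating loss have bounded quadratic variation. The lower bound spreads this variation over many hard problems, each hidden until new samples activate it.
- **Stationary streams:** We show that sampling noise alone forces error $T^{-7/5}$. A method that anticipates future samples attains this rate.
- **Performance comparison:** We find the exact worst-case order $\gamma^{2/3}$ of the updates in [1], which disproves (1).

## II. System Model

### A. Sensing model

There are $N$ devices and $T$ rounds, where $4$ divides $T$. In round $t$, each device senses $D_t/N$ samples. Let $\ell_t:\mathbb R^q\to\mathbb R$ be the mean loss of these $D_t$ samples. With $S_t=\sum_{s\le t}D_s$ and $\gamma_t=D_t/S_t$, the empirical loss is

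$$F_t=\frac1{S_t}\sum_{s\le t}D_s\ell_s=(1-\gamma_t)F_{t-1}+\gamma_t\ell_t .$$

To separate sensing from initialization, we measure the error on the second half of the run:

$$\mathcal E=\frac2T\sum_{T/2<t\le T}\mathbb E\|\nabla F_t(w_t)\|^2 .$$

A lower bound on $\mathcal E$ also bounds the average over the whole run, up to a factor of two.

### B. Computation and communication model

After sensing, each device makes $\tau$ successive oracle calls. A call names at most $Q$ points and returns the values and gradients there of all sample losses on that device. All information is then exchanged without error, and the server outputs $w_t$.

Algorithms may be randomized, and they know the schedule and all parameters. They can simulate a noisy channel, so our lower bounds also cover over-the-air aggregation. The *minimax error* $\mathcal E^*$ is the supremum over $q$ of the smallest worst-case value of $\mathcal E$.

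We consider two settings:

- In the *identical setting*, all devices sense the same losses, and we put $\bar\tau=\tau$.
- In the *heterogeneous setting*, $N\ge2$, no similarity between devices is assumed, and we put $\bar\tau=1$.

### C. Model update for FedSGD-ISCC and FedAVG-ISCC

Let $w_0=0$, and obtain $w_t$ from $w_{t-1}$ by $\tau$ steps of

$$w\leftarrow w-\eta\nabla F_t(w). \tag{2}$$

With exact aggregation, this is FedSGD-ISCC when $\tau=1$. In the identical setting, it is FedAVG-ISCC with full batches.

## III. Convergence Analysis and Lower Bounds

### A. Assumptions and preliminaries

**Assumption 1 (Sample losses).** Each sample loss $f$ is convex, nonnegative, and $L$-smooth, with $\|\nabla f\|\le G$ and $f(0)\le\Delta$. The constants satisfy $G^2\ge L\Delta$.

Logistic regression with bounded features is an example.

**Assumption 2 (Steady sensing).** We have $\gamma T\ge4$, and $\gamma/4\le\gamma_t\le\gamma$ for $T/4<t\le T$.

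A constant rate $D_t=D$ satisfies this with $\gamma=4/T$. Geometric growth is also covered.

**Assumption 3 (Stationary stream, for Theorem 2 only).** The rate $D_t=D$ is constant, the samples are independent, and each device draws from its own fixed distribution.

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants. In the lemmas and proofs we take $L=\Delta=1$ and $G\ge1$. This is achieved by replacing $f(w)$ with $f(\sqrt{\Delta/L}\,w)/\Delta$, which divides $G^2$ and $\mathcal E$ by $L\Delta$ and multiplies $\eta$ by $L$.

We use the following guarantee for Nesterov's method [17, Theorem 4.4]. Let $\psi$ be convex and $\Lambda$-smooth with minimizer $p$. Starting from $y$, the method uses $j$ gradients to find $y^+$ with

$$\psi(y^+)-\psi(p)\le2\Lambda\|y-p\|^2/j^2. \tag{3}$$

### B. Convergence analysis for a proximal method

Fix integers $k,r\ge1$ with $\delta:=k\gamma\le1/64$. Put $\lambda=4^{-r}$ and $\mu=\lambda\sqrt\delta$. For target rounds $t_m=t_1+(m-1)k$ with $t_1>T/4$, define

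$$\Phi_m=F_{t_m}+\tfrac\mu2\|\cdot\|^2,\qquad \phi_m=\Phi_m+\tfrac\lambda2\|\cdot-x_{m-1}\|^2 .$$

Starting from $x_0=0$, the method finds a point $z_m$ with

$$\|\nabla\phi_m(z_m)\|\le\tfrac\lambda2d_m+\xi_m,\qquad d_m:=\|z_m-x_{m-1}\|, \tag{4}$$

where $\xi_m\ge0$ is an error term. It then sets $x_m=z_m-\nabla\phi_m(z_m)/(\lambda+\mu)$.

For the analysis, continue the stream past round $T$ with $\gamma_t\le\gamma$. Let $P=\lceil3/\sqrt\delta\rceil$, and let $M$ be the least multiple of $P$ with $M\ge T/k$. Then $P\delta\le1/2$ and $M\le2T/k$. An overline denotes an average over $1\le m\le M$.

**Lemma 1.** *Let $\Gamma_m=\Phi_m(z_m)-\min\Phi_m$. If (4) holds, then*

$$\overline{\|\nabla F_{t_m}(z_m)\|^2}+\lambda^2\,\overline{d_m^2}+\lambda\,\overline{\Gamma_m}\lesssim\mu+\overline{\xi_m^2}.$$

*Proof.* See Appendix A.

To achieve (4), set $\psi_0=\phi_m$, $y_0=x_{m-1}$, and $\lambda_l=4^l\lambda$. Given points $y_l$, define

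$$\psi_l=\psi_{l-1}+\tfrac{\lambda_l-\lambda_{l-1}}2\|\cdot-y_l\|^2\quad(1\le l\le r).$$

Let $p_l$ minimize $\psi_l$. This function is $\lambda_l$-strongly convex and $4$-smooth. By (3), $2^{9+r-l}$ gradients reduce the distance to the minimizer of any such function by a factor of $128$.

**Lemma 2.** *If $\|y_{l+1}-p_l\|\le\|y_l-p_l\|/128+\zeta_l/\lambda_l$ with $\zeta_l\ge0$ for $0\le l<r$, then $z_m=y_r$ satisfies (4) with $\xi_m=48\sum_l\zeta_l$.*

*Proof.* See Appendix B.

### C. Construction of the hard losses

Define $h(u)=\int_0^u\min\{s_+,G\}\,ds$ and $H(v)=h(\|v_+\|)$, with positive parts taken coordinatewise. Both are convex, $1$-smooth, and $G$-Lipschitz. Indeed, $\nabla H$ is the projection onto $\{p\ge0:\|p\|\le G\}$.

Fix integers $K\ge1$ and $1\le a\le A$, and a weight $\omega>0$. Put $b=1/192$ and

$$\epsilon^2=\frac{b^2}{36}\min\Big\{a\omega^2G^2,\ \omega\sqrt{\tfrac aA},\ \frac1{K^2}\sqrt{\tfrac aA}\Big\},\qquad R=\frac b{3\epsilon},\qquad\nu=\frac\epsilon{\sqrt a}. \tag{5}$$

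The coordinates are a scalar $y$ and finitely many *chains* $(x_{i,0},\dots,x_{i,K})$. The *links* of chain $i$ are

$$c_{i,1}=x_{i,0}/\sqrt K-x_{i,1}-\nu,\qquad c_{i,j}=x_{i,j-1}-x_{i,j}-\nu\quad(2\le j\le K).$$

Let $c^{(1)}$ collect the links of all chains with $j$ odd, and $c^{(2)}$ those with $j$ even. For $e\in\{1,2\}$, define

$$f_{i,e}=h(1-y/R)+h(y/\sqrt A-x_{i,0})+H(c^{(e)}). \tag{6}$$

The first term forces $y$ to be large. The second passes part of this displacement to chain $i$. The third resists until the whole chain has moved.

**Lemma 3.** *Let $F=\sum_{i,e}\omega_{i,e}f_{i,e}$ have nonnegative weights, and write $\omega_i=\omega_{i,1}+\omega_{i,2}$. Suppose that $\sum_i\omega_{i,e}\ge b$ for both $e$, and that at most $A$ of the $\omega_i$ are positive. Then $\|\nabla F\|>\epsilon$ at every point where at least $a$ chains satisfy both $\omega_i\ge\omega$ and $x_{i,K}\le\nu$.*

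*Proof.* See Appendix C.

We build streams from copies of (6) on disjoint coordinates, with the same parameters, and from zero losses.

- In a *mixed* stream, each nonzero loss is some $(f_{i,1}+f_{i,2})/2$. Here $\bar\tau=\tau$.
- In a *split* stream, each nonzero loss on device $n$ is some $f_{i,e}$ with $e\equiv n\pmod 2$. Here $\bar\tau=1$.

Let $T_i$ be the first round in which a loss with index $i$ is sensed, or $\infty$ if there is none. Chain $i$ is *fresh* at round $t\ge T_i$ if $(t-T_i+1)\bar\tau<K$.

**Lemma 4.** *For large enough $q$, there is a random map $f\mapsto\tilde f$ into the class of Assumption 1, independent of how losses are assigned to samples, with the following property. For every algorithm and every mixed or split stream, with probability at least $1/2$,*

$$\|\nabla\tilde F_t(w_t)\|\ge\epsilon/40$$

*in all rounds $t$ for which $\|\nabla F_t\|>\epsilon$ throughout the set $\{x_{i,K}\le\nu\text{ for all fresh }i\}$.*

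*Proof.* See Appendix D.

### D. Minimax rates

**Theorem 1.** *There is a universal $\gamma_0>0$ such that the following holds under Assumptions 1 and 2 with $\gamma\le\gamma_0$. In both settings, and for all $\tau,Q\ge1$,*

$$\mathcal E^*\asymp\min\Big\{\underbrace{(L\Delta)^{4/7}G^{6/7}(\gamma/\bar\tau)^{8/7}}_{\text{slow sensing}},\ \underbrace{L\Delta\,\gamma/\bar\tau}_{\text{large gradients}},\ \underbrace{L\Delta\sqrt\gamma/\bar\tau^2}_{\text{many local updates}}\Big\}.$$

*A deterministic algorithm with $Q=1$ attains the upper bound.*

*Proof.* See Appendix E.

**Theorem 2.** *Let Assumptions 1 and 3 hold in the heterogeneous setting, and let $T$ exceed a threshold depending only on $D$ and $G^2/(L\Delta)$. For all $\tau,Q\ge1$,*

$$\mathcal E^*\gtrsim(L\Delta)^{2/5}(G^2/D)^{3/5}\,T^{-7/5}.$$

*A matching upper bound holds when $Q\ge(L^2\Delta^2D^2T^3/G^4)^{1/5}$. For $\tau=1$, the lower bound holds even if all devices share one distribution.*

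*Proof.* See Appendix F.

### E. Convergence analysis for FedSGD-ISCC and FedAVG-ISCC

**Theorem 3.** *There is a universal $c_0>0$ such that the following holds under Assumptions 1 and 2. If $\eta\tau\le1/L$ and $\gamma\le c_0\,\eta\tau L^3\Delta^2/G^4$, then the worst-case error of (2) satisfies*

$$\sup\mathcal E\asymp\Big(\frac{G\Delta\gamma}{\eta\tau}\Big)^{2/3}.$$

*The lower bound holds with identical devices.*

*Proof.* See Appendix G.

### F. Performance analysis and discussion

*1) Constant-rate sensing.* With the loss parameters, $D$, $\eta$, and $\tau$ fixed, the rates are as follows.

| Data | Algorithm | Error $\mathcal E$ |
|---|---|---|
| Fixed dataset | Method of [7] | $O(T^{-2})$ |
| Stationary stream | Optimal, with parallel queries | $\Theta(T^{-7/5})$ |
| Arbitrary stream | Optimal | $\Theta(T^{-8/7})$ |
| Arbitrary stream | Update (2) | $\Theta(T^{-2/3})$ |

*2) Comparison with the quadratic bound.* The choice $\eta\tau=1/(4L)$ meets the learning-rate conditions of both theorems in [1]. At a constant sensing rate, (1) gives $O(1/T)$, which contradicts Theorem 3. The proofs in [1] apply the smoothness inequality to $F_t(w_t)-F_{t-1}(w_{t-1})$. This difference involves two functions, and the change from $F_{t-1}$ to $F_t$ is omitted. Changing the algorithm cannot restore the bound.

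**Corollary 1.** *Fix $L,G,\Delta,\tau$ and $p>8/7$. There is no constant $C$ for which some algorithm guarantees $\mathcal E\le\frac CT\big(1+\sum_{t=2}^T(D_t/S_{t-1})^p\big)$ under Assumption 1 for all schedules and dimensions.*

*Proof.* Take $\gamma/4\le\gamma_t\le\gamma$ for all $t\ge2$, and $T\ge4\gamma^{-p}$. The guarantee would be $O(\gamma^p)$, contradicting Theorem 1 as $\gamma\to0$. ∎

*3) Local updates.* With identical devices and slow sensing, $\tau$ local updates reduce the optimal error by a factor of order $\tau^{8/7}$. Under unrestricted heterogeneity, they reduce it by at most a constant factor. This supports the qualitative conclusion of [1] that the benefit of local updates depends on data similarity.

## IV. Conclusion

For smooth convex losses with bounded gradients, the best possible sensing exponent is $8/7$, while the updates of [1] achieve $2/3$. Stationary sampling improves the optimum to $7/5$ when parallel queries are allowed.

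The lower bounds use high dimension, and the upper bounds assume exact aggregation. For stationary streams with one query per round, our results place the optimal exponent in $[8/7,7/5]$ but do not determine it.

## Appendix A: Proof of Lemma 1

Let $u_m$ minimize $\Phi_m$, with value $v_m\in[0,1]$. Put $\Phi_0=\frac\mu2\|\cdot\|^2$ and $V_m=v_m+2\delta m$.

The losses are nonnegative, so $\Phi_{m'}\ge(1-(m'-m)\delta)\Phi_m$ for $m\le m'\le m+P$. Since $1/(1-s)\le1+2s$ on $[0,1/2]$,

$$\tfrac\mu2\|u_{m'}-u_m\|^2\le\Phi_m(u_{m'})-v_m\le V_{m'}-V_m. \tag{7}$$

In particular, $V_m$ is nondecreasing. Also $V_M\le3\delta M$, because $\delta M\ge4$.

For every $u$, strong convexity gives

$$\phi_m(u)\ge\phi_m(z_m)-\frac{\|\nabla\phi_m(z_m)\|^2}{2(\lambda+\mu)}+\frac{\lambda+\mu}2\|u-x_m\|^2 .$$

Multiplying by $2/\lambda$ and using (4) yields

$$(1+\sqrt\delta)\|x_m-u\|^2+\frac{d_m^2}2+\frac{2\Gamma_m}\lambda\le\|x_{m-1}-u\|^2+\frac2\lambda(\Phi_m(u)-v_m)+\frac{2\xi_m^2}{\lambda^2}. \tag{8}$$

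On the window $I_j=\{(j-1)P+1,\dots,jP\}$, take $u=u_{jP}$, the minimizer at the *end* of the window. Define

$$E_j=\|x_{jP}-u_{jP}\|^2,\qquad W_j=\frac2\mu(V_{jP}-V_{(j-1)P}),\qquad Y_j=4W_j+\sum_{m\in I_j}\frac{2\xi_m^2}{\lambda^2}.$$

By (7) and $P\sqrt\delta\le4$, the last two terms of (8) sum to at most $Y_j$ over $I_j$. Also $\|x_{(j-1)P}-u\|^2\le2E_{j-1}+2W_j$.

Since $(1+\sqrt\delta)^P\ge4$, iterating (8) gives $E_j\le E_{j-1}/2+2Y_j$. As $E_0=0$, we get $\sum E_j\le4\sum Y_j$. Summing (8) now gives

$$\sum_{m\le M}\Big(\frac{d_m^2}2+\frac{2\Gamma_m}\lambda\Big)\le\sum_j(2E_{j-1}+2Y_j)\le10\sum_jY_j .$$

Moreover, $\sum W_j\le6\delta M/\mu=6\mu M/\lambda^2$. This proves the bounds on $d_m$ and $\Gamma_m$.

Finally, (4) gives $\|\nabla F_{t_m}(z_m)\|\le\frac32\lambda d_m+\xi_m+\mu\|z_m\|$, and

$$\mu^2\|z_m\|^2\le2\mu\Phi_m(z_m)\le2\mu+2\lambda\Gamma_m .$$

The gradient bound follows. ∎

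## Appendix B: Proof of Lemma 2

Put $e_0=\|y_0-p_0\|$ and $e_l=\|y_l-p_{l-1}\|$ for $l\ge1$. The point $p_l$ is the image of $y_l$ under a proximal map of $\psi_{l-1}$, and this map fixes $p_{l-1}$. Firm nonexpansiveness gives $\|p_l-y_l\|\le e_l$ and $\|p_l-p_{l-1}\|\le e_l$.

The hypothesis therefore implies $\lambda_{l+1}e_{l+1}\le\lambda_le_l/32+4\zeta_l$. Summing,

$$\Sigma:=\sum_{l=1}^r\lambda_le_l\le\frac{\lambda e_0}{12}+8\sum_l\zeta_l .$$

Optimality of $p_r$ means that $\nabla\phi_m(p_r)=\sum_{j=1}^r(\lambda_j-\lambda_{j-1})(y_j-p_r)$. Since $\|y_j-p_r\|\le\sum_{l\ge j}e_l$, this gradient has norm at most $\Sigma$.

The function $\phi_m$ is $3$-smooth and $\lambda_r=1$, so

$$\|\nabla\phi_m(y_r)\|\le\Sigma+3e_r\le4\Sigma\le\frac{\lambda e_0}3+32\sum_l\zeta_l .$$

Strong convexity gives $e_0\le d_m+\|\nabla\phi_m(y_r)\|/\lambda$. Substituting and rearranging proves (4). ∎

## Appendix C: Proof of Lemma 3

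Suppose that $g=\nabla F$ has norm at most $\epsilon$ at such a point. Let $g_i$ be its restriction to chain $i$.

Put $\pi_i=\omega_ih'(y/\sqrt A-x_{i,0})$ and $b_e=\sum_i\omega_{i,e}$. Let $p_{i,j}\ge0$ be the derivative of $\sum_eb_eH(c^{(e)})$ with respect to $c_{i,j}$, and set $p_{i,K+1}=0$. Then

$$g_y=-\frac{b_1+b_2}Rh'(1-y/R)+\frac1{\sqrt A}\sum_i\pi_i,$$

$$g_{i,0}=\frac{p_{i,1}}{\sqrt K}-\pi_i,\qquad g_{i,j}=p_{i,j+1}-p_{i,j}\quad(j\ge1).$$

Summing from the end of a chain gives

$$p_{i,j}\le\sqrt K\|g_i\|,\qquad\pi_i\le2\|g_i\|. \tag{9}$$

*1) The coordinate $y$ is large.* At most $A$ of the $\pi_i$ are nonzero, so $\sum_i\pi_i\le2\sqrt A\,\epsilon$. Hence $h'(1-y/R)\le3\epsilon R/(2b)=1/2$. As $G\ge1$, we get $y\ge R/2$.

*2) The links are small.* By (9) and (5), $\|p\|\le K\epsilon\le b/6$. Thus $\|\nabla H(c^{(e)})\|<G$, which forces $\nabla H(c^{(e)})=c^{(e)}_+$. It follows that $c_{i,j}\le p_{i,j}/b$.

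*3) One chain gives a contradiction.* Among the $a$ given chains, choose $i$ with $\|g_i\|\le\epsilon/\sqrt a=\nu$. Adding its links and using $x_{i,K}\le\nu$ gives

$$x_{i,0}\le K^2\nu/b+\sqrt K(K+1)\nu\le3K^2\nu/b .$$

Also $h'(y/\sqrt A-x_{i,0})\le2\nu/\omega<G$, so $y/\sqrt A-x_{i,0}\le2\nu/\omega$. Combining these bounds with $y\ge b/(6\epsilon)$ and (5),

$$\frac b6\sqrt{\frac aA}\le\epsilon^2\Big(\frac2\omega+\frac{3K^2}b\Big)\le\frac{5b}{36}\sqrt{\frac aA}.$$

This is impossible. ∎

## Appendix D: Proof of Lemma 4

*1) The embedding.* We have $R\ge2$, and links of one parity involve disjoint pairs of coordinates. Each loss is therefore convex, nonnegative, $4$-smooth, $4G$-Lipschitz, and at most $1$ at the origin. This remains true if links are deleted.

Let $d$ be the total number of coordinates. Draw $U\in\mathbb R^{q\times d}$ uniformly among matrices with orthonormal columns, and put $f^U(w)=f(U^\top w)$. With $\rho=\max\{8G,3/\epsilon\}$, define

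$$\beta(w)=8G(\|w\|-\rho),\qquad\sigma(u)=\int_0^u\min\Big\{1,\frac{s_+}{(12G)^2}\Big\}ds,$$

$$\hat f=f^U+\sigma(\beta-f^U),\qquad\tilde f=\hat f/8 .$$

The map $(u,v)\mapsto u+\sigma(v-u)$ is convex and nondecreasing in both arguments, so $\hat f$ is convex. It is nonnegative and equals $f^U$ on $\|w\|\le\rho$. Outside this ball,

$$\nabla\hat f=(1-s_f)\nabla f^U+s_f\nabla\beta,\qquad s_f=\sigma'(\beta-f^U)\in[0,1].$$

Here $s_f$ is $1/(12G)$-Lipschitz, $\nabla\beta$ is locally $1$-Lipschitz, and $\|\nabla\beta-\nabla f^U\|\le12G$. Thus $\hat f$ is $5$-smooth and $8G$-Lipschitz, and $\tilde f$ satisfies Assumption 1.

Since $f^U(w)\le1+4G\|w\|$, there is a radius $\rho'$, independent of $f$, $U$, and $q$, beyond which $\hat f=\beta-72G^2$.

*2) Large gradients survive.* Let $\|w\|>\rho$, and let $\bar s$ be the average of $s_f$ over the stored samples. Convexity gives $\langle\nabla f^U(w),w\rangle\ge-1$. Taking the radial component of the gradient gives $\|\nabla\hat F_t\|\ge8G\bar s-1/\rho$. Therefore

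$$\|\nabla F_t(U^\top w)\|\le\|\nabla\hat F_t(w)\|+12G\bar s\le\tfrac52\|\nabla\hat F_t(w)\|+\tfrac\epsilon2. \tag{10}$$

The resulting bound is immediate when $\|w\|\le\rho$. For $\|w\|>\rho'$, we have $\|\nabla\tilde F_t(w)\|=G$.

It remains to show that, with probability at least $1/2$, every output of norm at most $\rho'$ has $x_{i,K}\le\nu$ for all fresh $i$.

*3) Fresh chains stay hidden.* Fix the algorithm's random seed. Define a truncated run as follows. At call $s$ of round $t$, delete from each loss all links $c_{i,j}$ with $j>J_i$ before embedding it. Here $J_i=0$ for $t<T_i$. Otherwise,

$$J_i=(t-T_i)\tau+s\ \ \text{(mixed)},\qquad J_i=t-T_i+1\ \ \text{(split)}.$$

In this run, a query does not depend on any column of $U$ that occurs in a link deleted from the querying device's losses. There are four cases.

- If $t<T_i$, no earlier answer involves chain $i$.
- In a mixed stream, available answers involve only $x_{i,j}$ with $j<J_i$. Deleted links involve only $j\ge J_i$.
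- In a split stream, the same holds for a device whose parity differs from that of $J_i$.
- For a device with the parity of $J_i$, available answers involve only $j\le J_i$. Its deleted links start at $J_i+2$ and involve only $j\ge J_i+1$.

Likewise, $w_t$ does not depend on the column of $x_{i,K}$ when chain $i$ is fresh.

Consider any such point $w$ and column $u$. Given the other columns, $w$ is fixed and $u$ is uniform on the unit sphere of a subspace of dimension $q-d+1$. Markov's inequality gives

$$\Pr\big(\|w\|\le\rho',\ |\langle u,w\rangle|\ge\nu/2\big)\le\frac{4\rho'^2}{\nu^2(q-d+1)} .$$

There are at most $(N\tau Q+1)Td$ such pairs. For large $q$, with probability at least $1/2$ none of these events occurs.

In that case, every deleted link is negative near each query of norm at most $\rho'$, so deleting it changes neither the value nor the gradient. Answers beyond $\rho'$ do not depend on the loss at all. By induction, the true and truncated runs coincide. The outputs then have the required property, and (10) completes the proof. ∎

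## Appendix E: Proof of Theorem 1

Define

$$\mathcal R(\kappa)=\frac{\sqrt\gamma}{\bar\tau^2\kappa^{3/2}},\qquad\kappa_1=(G^4\gamma^3\bar\tau^4)^{-1/7},\qquad\kappa_2=(\gamma\bar\tau^2)^{-1/3}.$$

The three terms in the theorem are

$$\mathcal R(\kappa_1)=G^2(\kappa_1\gamma)^2,\qquad\mathcal R(\kappa_2)=(\kappa_2\gamma)^{3/2},\qquad\mathcal R(1).$$

Let $\kappa=\max\{1,\kappa_1,\kappa_2\}$ and $k=\lceil\kappa\rceil$. We must show that $\mathcal E^*\asymp\mathcal R(k)$.

We have $\delta=k\gamma\le2\gamma^{4/7}$ and $k\bar\tau\ge\gamma^{-1/3}$. For small $\gamma_0$, this gives $\delta\le1/64$ and $k\bar\tau\ge2^{12}$. In particular, $k\le T/256$.

*1) Upper bound.* Take $r=\lfloor\log_2(k\bar\tau)\rfloor-11$ and $t_1=T/4+1$. Then $\mu\asymp\mathcal R(k)$.

In either setting, rounds $t_m,\dots,t_m+k-1$ allow $k\bar\tau$ successive evaluations of $\nabla F_{t_m}$. Running Nesterov's method on $\psi_0,\dots,\psi_{r-1}$ uses fewer than $2^{r+10}$ of them, and computing $x_m$ uses one more. Lemma 2 gives (4) with $\xi_m=0$.

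Output $w_t=z_m$ for $t_m+k-1\le t\le t_m+2k-2$. These intervals cover $(T/2,T]$ using only indices $m\le M-2$. For such $t$, let $\chi_t=\sum_{t_m<s\le t}(D_s/S_t)\ell_s$. Its weights sum to at most $2\delta$, and

$$\|\nabla F_t(z_m)\|\le\|\nabla F_{t_m}(z_m)\|+\|\nabla\chi_t(z_m)\| .$$

By Lemma 1, the first term has mean square $O(\mu)$. We bound the second in three cases.

If $\kappa=1$, then $\chi_t=0$.

If $\kappa=\kappa_1$, then $\|\nabla\chi_t\|^2\le4\delta^2G^2\lesssim\mathcal R(k)$.

If $\kappa=\kappa_2$, then $\lambda\asymp\delta$ and $\mu\asymp\delta^{3/2}$. The function $\chi_t$ is nonnegative and $2\delta$-smooth, so $\|\nabla\chi_t\|^2\le4\delta\chi_t$. Hence

$$\|\nabla\chi_t(z_m)\|^2\le8\delta\,\chi_t(z_{m+2})+8\delta^2\|z_{m+2}-z_m\|^2. \tag{11}$$

Nonnegativity of the losses gives $\Phi_{m+2}\ge(1-2\delta)(\Phi_m+\chi_t)$. In the notation of Appendix A,

$$(1-2\delta)\chi_t(z_{m+2})\le\Gamma_{m+2}+V_{m+2}-V_m .$$

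The right side has mean $O(\sqrt\delta)$ by Lemma 1 and $V_M\le3\delta M$.

By (4), $\|x_m-z_m\|\le d_m/2$, so $\|z_{m+1}-z_m\|\le d_{m+1}+d_m/2$. Thus $\|z_{m+2}-z_m\|^2$ has mean $O(\mu/\lambda^2)$. Both terms in (11) therefore have mean $O(\mu)$.

*2) Lower bound.* Let $B=\lfloor1/(4\delta)\rfloor$, so that $1/8\le B\delta\le1/4$. Divide $(T/2,T]$ into *phases*, each consisting of $2B$ *blocks* of $k$ rounds. A phase has at most $1/(2\gamma)\le T/8$ rounds, so complete phases cover at least half of this interval. Use zero losses outside complete phases.

For $s\le t$ in one phase, the weight of $\ell_s$ in $F_t$ is

$$\gamma_s\prod_{s<j\le t}(1-\gamma_j)\in[\gamma/8,\gamma]. \tag{12}$$

Call a round *late* if it lies in one of the last $B$ blocks of a complete phase and at least $k/2$ rounds of its block have been sensed. At least one eighth of the rounds in $(T/2,T]$ are late. In a late round, the current block has weight at least $\delta/16$, and the current phase has weight at least $1/64$.

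Give each phase its own copy of (6), with

$$A=2B\text{ chains},\qquad a=1,\qquad\omega=\delta/16,\qquad K=k\bar\tau+1 .$$

All samples in block $i$ use index $i$. Take a mixed stream in the identical setting and a split stream in the heterogeneous setting. Each parity receives at least a third of the weight of the phase, hence at least $b$ in a late round.

The current chain is fresh throughout its block. Lemmas 3 and 4 therefore apply to every late round. Averaging over $U$ gives

$$\mathbb E_U\,\mathcal E\gtrsim\epsilon^2\asymp\min\{G^2\delta^2,\ \delta^{3/2},\ \mathcal R(k)\}=\mathcal R(k),$$

where the equality uses $k\ge\kappa_1,\kappa_2$. Some fixed $U$ attains this bound. ∎

## Appendix F: Proof of Theorem 2

Let $k$ be the largest power of two not exceeding $(D^2T^3/G^4)^{1/5}$. Then

$$k^{-3/2}T^{-1/2}\asymp\frac{kG^2}{DT^2}\asymp(G^2/D)^{3/5}T^{-7/5}. \tag{13}$$

For large $T$, we have $k\ge2^{12}$ and $\delta=4k/T\le1/64$.

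*1) Lower bound.* Use one copy of (6) with $2A^2$ chains and

$$A=DT,\qquad a=kD,\qquad\omega=1/(DT),\qquad K=k+1 .$$

Each sample draws its index uniformly and independently. Use a split stream. When $\tau=1$, a mixed stream also works and gives all devices the same distribution.

With probability at least $3/4$, all $A$ indices are distinct. In that case, in every round $t>T/2$, the last $k$ rounds supply $a$ fresh chains of weight at least $\omega$. Each parity has total weight at least $1/3$.

Conditioning on the indices and applying Lemmas 3 and 4 gives

$$\mathbb E_U\,\mathcal E\gtrsim\min\Big\{\frac{kG^2}{DT^2},\ \frac{\sqrt{k/T}}{DT},\ k^{-3/2}T^{-1/2}\Big\}.$$

For fixed $D$ and $G$, the middle term has order $T^{-6/5}$, so it exceeds the others for large $T$. Fixing a suitable $U$ fixes the sampling distributions, and (13) gives the claim.

*2) Upper bound.* Write $k=2^{r+11}$. Run $k$ copies of the proximal method in parallel, with $t_1=T/4+1,\dots,T/4+k$. Each round in $(T/2,T]$ is then a target of exactly one copy. That copy will have $z_m$ ready by round $t=t_m$, and we output $w_t=z_m$.

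Put $s_l=t-2^{-l}k$. For $0\le l<r$, form $\hat\psi_l$ from $\psi_l$ by the replacement

$$\frac1t\sum_{s_l<s\le t}\ell_s\quad\longrightarrow\quad\frac2t\sum_{s_l<s\le s_{l+1}}\ell_s .$$

Thus recent samples are counted twice, in place of later ones.

The interval $(s_{l+1},s_{l+2}]$ contains exactly $2^{9+r-l}$ rounds. Use them to run Nesterov's method on $\hat\psi_l$ from $y_l$, obtaining $y_{l+1}$. Use round $t$ to compute $x_m$. Each copy queries at most one point per round, so $Q\ge k$ suffices.

By induction, $y_0,\dots,y_l$ depend only on samples through round $s_l$. Given those samples, $\psi_l$ and $\hat\psi_l$ have the same conditional expectation. Let $\bar p_l$ minimize it, and set

$$\zeta_l=2\|\nabla\psi_l(\bar p_l)\|+2\|\nabla\hat\psi_l(\bar p_l)\| .$$

Conditionally, each of these gradients is a sum of at most $2^{-l}kD$ independent centered vectors of norm at most $4G/(Dt)$. Hence $\mathbb E\zeta_l^2\lesssim2^{-l}kG^2/(DT^2)$.

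Let $\hat p_l$ minimize $\hat\psi_l$. Strong convexity gives $\|p_l-\hat p_l\|\le\zeta_l/(2\lambda_l)$. Together with $\|y_{l+1}-\hat p_l\|\le\|y_l-\hat p_l\|/128$, this verifies the hypothesis of Lemma 2.

Minkowski's inequality now gives $\mathbb E\xi_m^2\lesssim kG^2/(DT^2)$. Apply Lemma 1 to each copy, continuing the stream past $T$ with independent samples. Since $\mu\asymp k^{-3/2}T^{-1/2}$, the claim follows from (13). ∎

## Appendix G: Proof of Theorem 3

Put $\alpha=\eta\tau\le1$, $k=\lfloor(\alpha\gamma^2G^2)^{-1/3}/41\rfloor$, and $\delta=k\gamma$. For small $c_0$, the hypothesis $\gamma\le c_0\alpha/G^4$ gives $k\ge1$, $\delta\le1/64$, and

$$\max\{G,\ \alpha k\delta G\}\le\frac{\sqrt{\alpha k}}{256},\qquad\frac1{\alpha k}\asymp\delta^2G^2\asymp\Big(\frac{G\gamma}\alpha\Big)^{2/3}. \tag{14}$$

*1) Upper bound.* Extend the run by $k$ rounds with $F_t=F_T$ and $\gamma_t=0$. Let $g_t$ be the root mean square of the $\tau$ gradient norms used in round $t$. The standard inequalities for gradient descent on a smooth convex function give

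$$\|\nabla F_t(w_t)\|\le g_t,\qquad\|w_t-w_{t-1}\|\le\alpha g_t,$$

$$F_t(w_t)\le F_t(w_{t-1})-\tfrac\alpha2g_t^2,\qquad2\alpha(F_t(w_t)-F_t(0))\le\|w_{t-1}\|^2-\|w_t\|^2 .$$

The last inequality implies $\sum_{t\le n}F_t(w_t)\le n$ for every $n$. Hence some $t_0\in(T/4,T/2]$ has $F_{t_0}(w_{t_0})\le2$.

Let $Z=\sum_{t_0<t\le T+k}g_t^2$. Since $F_t\le F_{t-1}+\gamma_t\ell_t$,

$$\frac\alpha2Z\le2+\sum_{t_0<t\le T}\gamma_t\ell_t(w_{t-1}).$$

The gradient bound gives

$$\ell_t(w_{t-1})\le\frac1k\sum_{s=t}^{t+k-1}\ell_t(w_s)+\alpha G\sum_{s=t}^{t+k-1}g_s .$$

Because $k\gamma\le1/2$, the sum of $\gamma_t\ell_t$ over $\max\{t_0,s-k\}<t\le s$ is at most $2F_s$. Therefore

$$\frac\alpha2Z\le2+\frac{4T}k+\alpha\delta G\sqrt{2TZ}.$$

This yields $Z/T\lesssim1/(\alpha k)+\delta^2G^2$, and (14) gives the upper bound.

*2) Lower bound.* Use the phases and late rounds of Appendix E, with the present $k$. Give each phase new coordinates $y,x_1,\dots,x_B$, which are zero when it begins. Put $R^2=\alpha Bk/256$ and $\theta=1/(2\sqrt B)$. By (14), $R\ge1$.

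In the first $B$ blocks, every sample has loss $h(1-y/R)$. In block $B+i$, every sample has loss $\frac12h(\theta y-x_i)$. These losses satisfy Assumption 1.

By (12), the first loss has weight at least $1/128$ during at least $Bk/2$ rounds of the first half. Each step in those rounds multiplies $R-y$ by at most $1-\eta/(128R^2)$. At mid-phase, therefore, $y\ge(1-e^{-1})R\ge R/2$.

Since $\eta\le1$, the updates preserve $y\le R$ and $0\le x_i\le\theta R$. The quantity $y+\theta\sum_ix_i$ never decreases, because the first loss can only increase it and the others leave it unchanged. Throughout the second half,

$$y\ge R/2-B\theta^2R=R/4 .$$

The coordinate $x_i$ is zero before block $B+i$. During that block, its loss has weight at most $\delta$, so $x_i\le\alpha k\delta G$. By (14),

$$\theta y-x_i\ge\frac{\sqrt{\alpha k}}{128}-\alpha k\delta G\ge G .$$

In every late round, it follows that $|\partial_{x_i}F_t(w_t)|\ge\delta G/32$. Hence $\mathcal E\gtrsim\delta^2G^2$, and (14) completes the proof. ∎
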